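\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Near-Optimal Sparse Feedback for Input-Penalized Transportation Linear-Quadratic Control on Arbitrary Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted linear-quadratic control of sender--receiver transportation dynamics on an arbitrary directed graph with $N$ storages and $m$ links. The storage and input penalties are diagonal and positive. We construct a periodic linear state feedback whose cost is within a factor $1+\eps$ of the optimum from every initial state. Its randomized synthesis and each online evaluation take $\Ot(m+N/\eps^2)$ real arithmetic operations. The bound does not depend on the penalties, and the discount factor enters only through logarithms. The controller is built from logarithmically many sparsified resistor networks, which a binary counter connects in series. Stopping the counter gives a time-invariant gain with the same performance at cost $\Ot(m+(1+\kappa)N/\eps)$, where $\kappa$ compares storage penalties with input penalties. With a low-rank correction, a time-invariant gain of online cost $\Ot(m+N^{3/2}/\sqrt\eps)$ exists for all positive diagonal penalties.
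\end{abstract}

\section{Introduction}

This paper asks how much computation is needed for linear-quadratic (LQ) control of a general transportation network. Material is kept at the vertices of a directed graph and shipped along its edges with a delay. A network with $N$ vertices and $m$ edges is described by $O(N+m)$ numbers, but its Riccati matrix is dense. Standard methods need order $N^3$ operations to compute this matrix and order $N^2$ operations per time step to apply it.

The closest work is that of Hansson and L\"ofberg~\cite{HL}. For directed trees without an input penalty, they solve the discrete-time algebraic Riccati equation (DARE) in closed form. They obtain a right-inverse (RI) implementation of the optimal gain, which is a sparse solve followed by a sparse product. Adlercreutz and Pates~\cite{AP} give a left-inverse implementation for trees, following earlier structured solutions such as~\cite{HPR}. Both restrictions matter for these methods. The operator factorization of~\cite{AP} is shown there to fail on cycles, and~\cite{HL} gives a four-vertex path on which an input penalty fills in the input factor. Cyclic graphs, input penalties, and direct construction of the factors are the topics that~\cite{HL} leaves for future work.

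Other approaches accept a small loss of performance. Spatial decay results~\cite{Shin,ZLL,ZM} truncate the gain or the closed-loop response to a neighborhood whose radius depends on stability margins. In a transportation network the total amount of material is uncontrollable, so the margin vanishes as the discount factor tends to one. Moreover, on an expander a neighborhood of logarithmic radius is already the whole graph. Massei and Saluzzi~\cite{MS} compress continuous-time Riccati solutions with quasiseparable coefficients, a structure that general graphs lack.

We also accept a factor $1+\eps$ in cost, but assume nothing about the graph. The problem is an electrical flow problem on the time-expanded network of Ford and Fulkerson~\cite{FF}. The doubling iteration for the DARE~\cite{Anderson} therefore produces graph Laplacians, and these can be sparsified after each doubling, as in the repeated squaring of Peng and Spielman~\cite{PS}. We use the sparsification algorithm of Durfee et al.~\cite{DKPRS} and the flow solver of Kelner et al.~\cite{KOSZ} as black boxes.

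The main difficulty is the feedback loop. A controller commits its approximation error again at every step, and the direct estimate multiplies that error by the effective horizon. We show that the errors can be made to accumulate over the logarithmically many time scales instead. Geometrically coarsened horizons~\cite{SZ} and time-varying blocking~\cite{Cagienard} have been used in predictive control, and the binary counter is borrowed from data structures~\cite{BS}.

For positive diagonal penalties on any directed graph, we prove the following.
\begin{itemize}
\item A periodic feedback within a factor $1+\eps$ of optimal can be computed by a randomized algorithm, stored, and evaluated at cost $\Ot(m+N/\eps^2)$, uniformly in the penalties (Theorem~\ref{thm:periodic}).
\item The same holds for a time-invariant gain at cost $\Ot(m+(1+\kappa)N/\eps)$, where $\kappa$ is the penalty ratio in~\eqref{eq:kappa} (Theorem~\ref{thm:static}(a)).
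\item Whatever the value of $\kappa$, there is such a time-invariant gain with online cost $\Ot(m+N^{3/2}/\sqrt\eps)$ (Theorem~\ref{thm:static}(b)).
\end{itemize}

\paragraph*{Notation}
For a symmetric matrix $X$ we write $X[p]=p^\top Xp$, with the conjugate transpose if $p$ is complex. A Laplacian is a form $\sum c_{vv'}(p_v-p_{v'})^2$ with $c_{vv'}\ge0$. We identify it with the resistor network whose conductances are $c_{vv'}$. A grounded Laplacian may also have terms $c_vp_v^2$ with $c_v\ge0$. The energy of a flow is the sum of resistance times squared current. The accuracy satisfies $0<\eps\le1$, the discount factor is $\beta$, and $\Ot$ hides a fixed power of
\[
\lambda=\log\frac{2(N+m)}{\eps(1-\beta)} .
\]
Operation counts refer to exact real arithmetic.

\section{Transportation linear-quadratic problem}

Let $G=(V,E)$ be a directed graph with $N\ge2$ vertices and $m\ge1$ edges. Cycles and parallel edges are allowed. Column $e$ of $S\in\R^{N\times m}$ is the standard basis vector of the sender of edge $e$, and column $e$ of $R$ is that of its receiver. Put $C=R-S$. Let $0<\beta<1$ and $r=\sqrt\beta$. With the discount absorbed into the variables as in~\cite{HL}, the problem is
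\begin{equation}\label{eq:problem}
\begin{aligned}
\text{minimize}\quad&\sum_{k=0}^\infty\bigl(Q[s_k]+W[u_k]\bigr)\\
\text{subject to}\quad&s_{k+1}=r(s_k+Rd_k)-Su_k,\\
&d_{k+1}=u_k .
\end{aligned}
\end{equation}
The state $x_k=(s_k,d_k)$ consists of the stored and the travelling material, and $x_0$ is given. The closed formula of~\cite{HL} concerns trees with $Q=I$ and $W=0$.

\begin{assumption}\label{ass:data}
The matrices $Q$ and $W$ are diagonal with positive diagonal entries.
\end{assumption}

This assumption is in force throughout. The entries may be arbitrarily small or large.

\begin{definition}
A time-invariant or periodic linear state feedback is \emph{$\eps$-optimal} if it stabilizes the dynamics in~\eqref{eq:problem} and, from every initial state and initial time, its cost is at most $1+\eps$ times the optimal cost.
\end{definition}

Storing material is the same as shipping it along a loop. We therefore work with $N+m$ links, including one loop at each vertex, and set
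\[
\bar S=[I\ \ S],\qquad \bar R=[I\ \ R],\qquad \Omega=\operatorname{diag}(Q,W).
\]
With $f_k=(s_{k+1},u_k)$ and $w_k=r(s_k+Rd_k)$, the dynamics are
\begin{equation}\label{eq:flow}
\bar Sf_k=w_k,\qquad w_{k+1}=r\bar Rf_k .
\end{equation}
The cost is $Q[s_0]+J(f)$, where $J(f)=\sum_{k\ge0}\Omega[f_k]$. A sequence $f$ satisfying~\eqref{eq:flow} is called a trajectory from $w_0$.

The input $u=0$ is stabilizing and $\Omega\succ0$. By standard LQ theory, the least value of $J$ is $H[w_0]$ with $H\succ0$, and it is attained by a stabilizing feedback $f_k=F_\star w_k$. Let $H_n[w_0]$ be the least value of the first $n$ terms of $J$, so that $0\prec H_n\preceq H$.

To prove $\eps$-optimality it suffices to show $J(f)\le(1+\eps)H[w_0]$ for every initial state and time. Indeed, $x_{k+1}=f_k$ then tends to zero, which gives exponential stability of a periodic linear system. All proofs are given in the Appendix.

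\section{DARE and resistor networks}

We first rewrite the DARE in terms of Laplacians and then bound the horizon that has to be represented.

The time-expanded network has vertices $(v,k)$ for $v\in V$ and $k\ge0$. The vertices with a common $k$ form layer $k$. Each link $e$ from $v$ to $v'$ gives a resistor of resistance $\beta^k\Omega_{ee}$ between $(v,k)$ and $(v',k+1)$. A sequence $f$ is a trajectory from $w$ exactly when the currents $r^{-k}f_k$ form a flow with injection $w$ in layer $0$ and no injection elsewhere. The energy of this flow is $J(f)$.

A \emph{block of level $j$} is a Laplacian $\cM$ on two copies of $V$, representing $2^j$ time steps. For such a block define
\begin{align*}
(\cM*\cM)[p,p'']&=\min_{p'}\ \cM[p,p']+\beta^{-2^j}\cM[p',p''],\\
\Phi_\cM(X)[p]&=\min_{p'}\ \cM[p,p']+\beta^{-2^j}X[p'],\\
\cM^\sharp[w,w']&=\sup_{p,p'}\ 2p^\top w-2r^{-2^j}p'^\top w'-\cM[p,p'] .
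\end{align*}
Schur complements of Laplacians are Laplacians, so $\cM*\cM$ is a block of level $j+1$. It satisfies $\Phi_{\cM*\cM}=\Phi_\cM\circ\Phi_\cM$. By Thomson's principle, $\cM^\sharp[w,w']$ is the least energy of a flow in $\cM$ in which $w$ enters the first layer and $r^{-2^j}w'$ leaves the second. If $X\succ0$ and $\cM[\cdot,0]\succ0$, quadratic duality gives
\begin{equation}\label{eq:dual}
\Phi_\cM(X)^{-1}[w]=\min_{w'}\ \cM^\sharp[w,w']+X^{-1}[w'] .
\end{equation}

The exact blocks are
\[
\cL_0[p,p']=\Omega^{-1}[\bar S^\top p-\bar R^\top p'],\qquad \cL_{j+1}=\cL_j*\cL_j .
\]
Thus $\cL_j$ is the Schur complement of the network on layers $0,\ldots,2^j$ onto its first and last layers. Hence $\cL_j^\sharp[w,w']$ is the least cost of steering $w$ to $w'$ in $2^j$ steps. Grounding the last layer leaves the terminal state free. This observation and Bellman's equation give
\begin{equation}\label{eq:dare}
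\cL_j[\cdot,0]=H_{2^j}^{-1},\qquad \Phi_{\cL_j}(H^{-1})=H^{-1}.
\end{equation}
For $j=0$, the second identity is the reduced DARE.

\begin{lemma}\label{lem:horizon}
Let $\tau=2N^2(N+m)/(1-r)^2$. Every trajectory satisfies
\begin{equation}\label{eq:sumH}
\sum_{k\ge0}H[w_k]\le\tau J(f).
\end{equation}
If $0<\gamma\le1$ and $n\ge2\tau/\gamma$, then $H\preceq(1+\gamma)H_n$, and every optimal trajectory satisfies $H[w_n]\le\gamma H[w_0]$.
\end{lemma}

The number $\tau$ does not depend on $Q$ or $W$. Only its logarithm will enter the operation counts.

\section{Sender--receiver Riccati compression}

The exact blocks are in general dense. We replace them by sparse blocks and assemble these into feedback laws.

\subsection{Sparse doubling}

\begin{definition}
Let $0<\gamma\le1/10$, and let $L$ be an integer with $n:=2^L\ge2\tau/\gamma$. A \emph{$\gamma$-ladder} consists of blocks $\cM_j$ of level $j=0,\ldots,L$ such that $\cM_0=\cL_0$ and, for $j<L$,
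\begin{equation}\label{eq:ladder}
e^{-\gamma/L}\,\cM_j*\cM_j\preceq\cM_{j+1}\preceq\cM_j*\cM_j .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:ladder}
Every $\gamma$-ladder satisfies
\begin{equation}\label{eq:sandwich}
e^{-\gamma}\cL_j\preceq\cM_j\preceq\cL_j,\qquad 0\le j\le L .
\end{equation}
With probability at least $1-1/(2N)$, a randomized algorithm computes in $(m+N/\gamma^2)L^{O(1)}$ operations a $\gamma$-ladder with $\nnz(\cM_j)=O(NL^3/\gamma^2)$ for $j\ge1$.
\end{lemma}

\subsection{A periodic Riccati inequality}

Fix a $\gamma$-ladder and write $\Phi_j=\Phi_{\cM_j}$. Let
\[
X_0=e^{-3\gamma}\cM_L[\cdot,0],
\]
which is a grounded Laplacian. For $0<i<n$ with binary expansion $i=2^{j_1}+\cdots+2^{j_\ell}$, $j_1<\cdots<j_\ell$, let
\[
X_i=\Phi_{j_1}\circ\cdots\circ\Phi_{j_\ell}(X_0).
\]
For example, as $i$ counts down from $8$, the lists of levels are
\[
(3),\quad(0,1,2),\quad(1,2),\quad(0,2),\quad(2),\quad(0,1),\ \ldots
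\]
A block remains unchanged until the present time reaches it, and it is then split into shorter blocks. The one-sided error in~\eqref{eq:ladder} ensures that a split never raises the predicted cost.

\begin{proposition}\label{prop:counter}
For $0\le i<n$, with indices taken modulo $n$,
\begin{equation}\label{eq:counter}
e^{-4\gamma}H^{-1}\preceq X_i\preceq H^{-1},\qquad X_{i+1}\preceq\Phi_0(X_i).
\end{equation}
\end{proposition}

\subsection{The RI factors}

The matrices $X_i$ are never formed. With the binary expansion above, and $\ell=0$ if $i=0$, put $t_1=1$ and $t_{a+1}=t_a+2^{j_a}$. For $\eta=(p_0,\ldots,p_{\ell+1})$ define
\begin{align*}
Y_i[\eta]={}&\cL_0[p_0,p_1]+\sum_{a=1}^{\ell}\beta^{-t_a}\cM_{j_a}[p_a,p_{a+1}]\\
&+\beta^{-t_{\ell+1}}X_0[p_{\ell+1}].
\end{align*}
This is a positive definite grounded Laplacian of order at most $(L+2)N$. Eliminating $p_2,\ldots,p_{\ell+1}$ leaves $\cL_0[p_0,p_1]+\beta^{-1}X_i[p_1]$. Let $U=\Omega^{-1}[\bar S^\top\ \ {-\bar R^\top}]$, which has two nonzero entries in each row. Define $F_i$ by
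\begin{equation}\label{eq:RI}
Y_i\eta=(w,0,\ldots,0),\qquad F_iw=U\begin{bmatrix}p_0\\p_1\end{bmatrix}.
\end{equation}
The input is the lower part of $F_iw$, namely $u=W^{-1}(S^\top p_0-R^\top p_1)$. This is an RI implementation as in~\cite{HL}, extended by auxiliary coordinates. The vector $F_iw$ consists of the first-step currents of the electrical flow in $Y_i$ from $w$ to ground. It is therefore the minimizer in
\begin{equation}\label{eq:greedy}
\Phi_0(X_i)^{-1}[w]=\min_{\bar Sf=w}\ \Omega[f]+\beta X_i^{-1}[\bar Rf].
\end{equation}

\section{Online feedback implementation}

A sparse system need not have a fast exact solve, so we allow an error in~\eqref{eq:RI}. From now on $\sigma=\eps/(20\tau)$. A matrix $\widetilde F_i$ is an \emph{accurate version} of $F_i$ if $\bar S\widetilde F_i=I$ and, for every $w$, the error $h=(\widetilde F_i-F_i)w$ satisfies
\begin{equation}\label{eq:accurate}
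\Omega[h]+\beta X_i^{-1}[\bar Rh]\le\sigma H[w].
\end{equation}
In particular, $F_i$ is an accurate version of itself.

\begin{lemma}\label{lem:solver}
Suppose the ladder has $\nu$ resistors in total. One stored sequence of random numbers defines matrices $\widetilde F_0,\ldots,\widetilde F_{n-1}$ that are all accurate versions with probability at least $1-1/(2N)$. Given the ladder, $i$, and $w$, the vector $\widetilde F_iw$ is computed with $\nu(L+\log(\nu/\sigma))^{O(1)}$ operations and memory.
\end{lemma}

\subsection{Periodic feedback}

The offline stage stores a ladder and the random numbers of Lemma~\ref{lem:solver}. The counter $i$ starts at any value. At time $k$ the controller does the following.
\begin{enumerate}
\item Form $w_k=r(s_k+Rd_k)$.
\item Connect in series the blocks selected by the binary digits of $i$.
\item Compute $f_k=\widetilde F_iw_k$ and apply its input part.
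\item Decrease $i$ by one modulo $n$.
\end{enumerate}

\begin{theorem}\label{thm:periodic}
Let $G$ be any directed graph, and let Assumption~\ref{ass:data} hold. For $\gamma=\eps/20$, every $\gamma$-ladder, and all accurate versions $\widetilde F_i$, the periodic feedback above is $\eps$-optimal.

With probability at least $1-1/N$, such a feedback is computed in $\Ot(m+N/\eps^2)$ operations. It has $\nnz(Y_i)=O(m+N\lambda^4/\eps^2)$ for all $i$. Its total memory and its number of operations per time step are $\Ot(m+N/\eps^2)$. None of these bounds depends on $Q$ or $W$.
\end{theorem}

The probability refers only to the offline stage. Once that stage succeeds, the guarantee holds for all initial states and all times.

\subsection{Time-invariant feedback}

We now stop the counter at $i=n-1$. The blocks then slide with the present time, and the inequalities~\eqref{eq:counter} no longer telescope. What matters instead is how late the cost of an input error is paid.

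For $g\in\ker\bar S$, let $f$ be the trajectory from $w_0=0$ that has $f_0=g$ and is optimal afterwards. We call it the impulse response of $g$ and set
\[
|g|^2=J(f)=\Omega[g]+\beta H[\bar Rg],\quad \Gamma[g]=\sum_{k\ge0}k\,\Omega[f_k].
\]
The \emph{mean delay} of the network is $\Delta=\max_{|g|=1}\Gamma[g]$. Define also
\begin{equation}\label{eq:kappa}
\kappa=\max_{v\in V}\ Q_{vv}\sum_{e\in E\text{ leaving }v}W_{ee}^{-1}.
\end{equation}

\begin{lemma}\label{lem:delay}
The trace of $\Gamma$ with respect to $|\cdot|$ is at most $N$. Moreover,
\[
\Delta\le5(1+\kappa)\Bigl(1+\log\frac1{1-r}\Bigr).
\]
\end{lemma}

The second bound excludes long delays when inputs are not cheap. The first shows that, for any penalties, only a few input directions have a long delay. These directions can be corrected by a matrix of low rank.

\begin{proposition}\label{prop:static}
Let $D\ge1$, and suppose that
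\[
\gamma=\frac1{400}\sqrt{\frac{\eps}{DL^3}},\qquad 2^L\ge\frac{2\tau}\gamma .
\]
For every $\gamma$-ladder there is $Z\in\R^{2N\times N}$ with $\bar SUZ=0$ and $\rank Z\le2L^2N/D$ such that
\[
f_k=(\widetilde F_{n-1}+UZ)w_k
\]
is $\eps$-optimal for every accurate version $\widetilde F_{n-1}$. If $D\ge\Delta$, one may take $Z=0$.
\end{proposition}

\begin{theorem}\label{thm:static}
Let $G$ be any directed graph, and let Assumption~\ref{ass:data} hold.
\begin{enumerate}
\item[(a)] With probability at least $1-1/N$, an $\eps$-optimal time-invariant gain is computed in $\Ot(m+(1+\kappa)N/\eps)$ operations. The same bound holds for its memory and its operations per time step.
\item[(b)] There is an $\eps$-optimal time-invariant gain whose memory and operations per time step are $\Ot(m+N^{3/2}/\sqrt\eps)$, independently of $Q$ and $W$.
\end{enumerate}
\end{theorem}

No bound on the offline work is claimed in part~(b). To illustrate part~(a), take $Q=I$ and $W=0.1I$, the weights for which~\cite{HL} observes fill-in. Then $\kappa$ is ten times the largest out-degree. On every graph of bounded out-degree, an $\eps$-optimal time-invariant gain is thus computed and applied in $\Ot(N/\eps)$ operations.

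\section{Conclusions}

Up to a factor $1+\eps$ in cost, sparse implementation of transportation LQ control survives both cycles and positive diagonal input penalties. For fixed $\eps$, a periodic feedback can be constructed from the graph and evaluated in nearly linear time, without forming the Riccati matrix. A time-invariant gain achieves the same when the penalty ratio is bounded, and one of subquadratic online cost exists on sparse graphs for every ratio.

We have not determined whether a time-invariant gain of nearly linear cost exists for all penalties. The sparse blocks may join vertices that are far apart in $G$, so the results concern computation and memory and do not give nearest-neighbor communication. The constants and logarithmic factors are not optimized, and finite-precision behavior has not been studied.

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
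We first prove
\begin{equation}\label{eq:Nstep}
H\preceq(\tau/N)H_N .
\end{equation}
Write $\|\cdot\|$ for the square root of the energy of a flow. Fix $w$, and let $\varphi$ be the flow on layers $0,\ldots,N$ that attains $H_N[w]$. By flow decomposition~\cite[Theorem~3.5]{AMO}, $\varphi$ is a sum of flows along simple paths and cycles, each agreeing in sign with $\varphi$ on every resistor that it uses. Their number is at most the number of vertices plus the number of resistors, hence at most $2N(N+m)$. The paths end in layers $0$ and $N$. Because the signs agree, the pieces $\pi$ satisfy $\sum\|\pi\|^2\le\|\varphi\|^2$.

Discard the cycles and the paths with both ends in layer $N$. Keep the paths with both ends in layer $0$. Read each remaining path $\pi$ from its end in layer $0$. It reaches the layers $0,\ldots,N$ for the first time in this order. Two of these $N+1$ first arrivals are at vertices $(v,a)$ and $(v,b)$ with the same $v$ and $a<b$.

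Cut $\pi$ at $(v,b)$. Continue it by the translates of its segment from $(v,a)$ to $(v,b)$ through $b-a$, $2(b-a),\ldots$ layers. This gives a flow with the same injection in layer $0$ and no other injection. Translation by one layer multiplies the norm of a flow by $r$. The new flow therefore has norm at most $\|\pi\|/(1-r)$.

The sum of the kept and the continued paths represents a trajectory from $w$. The triangle and Cauchy--Schwarz inequalities give
\[
H[w]\le\Bigl(\sum\frac{\|\pi\|}{1-r}\Bigr)^2\le\frac{2N(N+m)}{(1-r)^2}\,H_N[w],
\]
which is~\eqref{eq:Nstep}.

The rest is a familiar receding-horizon argument; compare~\cite{GR}. For any trajectory, \eqref{eq:Nstep} gives
\begin{equation}\label{eq:window}
H[w_k]\le\frac\tau N\sum_{t=k}^{k+N-1}\Omega[f_t].
\end{equation}
Summing over $k$ proves~\eqref{eq:sumH}. Along an optimal trajectory $H[w_k]$ is nonincreasing, so $nH[w_n]\le\tau H[w_0]$. This proves the last claim.

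Finally, consider the minimizer for $H_n[w]$. It contains $\lfloor n/N\rfloor\ge\tau/(N\gamma)$ disjoint windows of $N$ steps. One of them costs at most $(N\gamma/\tau)H_n[w]$. At its first time $k$, \eqref{eq:window} gives $H[w_k]\le\gamma H_n[w]$. Switching to the optimal feedback at time $k$ shows that $H[w]\le(1+\gamma)H_n[w]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
The map $\cM\mapsto\cM*\cM$ is monotone and homogeneous of degree one. Induction on $j$ gives $e^{-j\gamma/L}\cL_j\preceq\cM_j\preceq\cL_j$, and~\eqref{eq:sandwich} follows.

We use the following result~\cite[Theorem~2.2 of the arXiv version]{DKPRS}. Let a connected network have $n_0$ vertices, $\nu_0$ resistors, and $k$ designated terminals, and let $0<\delta\le1/2$ and $0<\rho<1$. With probability at least $1-\rho$, an algorithm returns a Laplacian on the terminals that lies between $e^{-\delta}$ and $e^{\delta}$ times the Schur complement. This Laplacian has $O(k\delta^{-2}\log(n_0/\rho))$ nonzero entries, and the running time is $(\nu_0+n_0\delta^{-2})\log^{O(1)}(n_0/\rho)$.

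Apply this to each component of the three-layer network defining $\cM_j*\cM_j$, with the outer layers as terminals. Take $\delta=\gamma/(2L)$ and $\rho=1/(6N^2L)$, and multiply the result by $e^{-\delta}$. This gives $\cM_{j+1}$ satisfying~\eqref{eq:ladder}. There are at most $3NL$ calls, so the failure probability is at most $1/(2N)$. Since $2^L\ge N^3$, we have $\log(n_0/\rho)=O(L)$, and the counts follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Put $\Lambda=H^{-1}$. Lemma~\ref{lem:horizon} gives $\Lambda\preceq H_n^{-1}\preceq e^\gamma\Lambda$. With~\eqref{eq:dare} and~\eqref{eq:sandwich} this yields
\begin{equation}\label{eq:X0}
e^{-4\gamma}\Lambda\preceq X_0\preceq e^{-2\gamma}\Lambda .
\end{equation}
The map $(\cM,X)\mapsto\Phi_\cM(X)$ is monotone and jointly homogeneous of degree one. Also $e^{-4\gamma}\cL_j\preceq\cM_j\preceq\cL_j$ and $\Phi_{\cL_j}(\Lambda)=\Lambda$. Hence every $\Phi_j$ preserves the bounds $e^{-4\gamma}\Lambda\preceq X\preceq\Lambda$. This proves the first part of~\eqref{eq:counter}.

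Next let $w_n$ be the state at time $n$ on the optimal trajectory from $w$. By~\eqref{eq:sandwich}, $\cM_L^\sharp\le e^\gamma\cL_L^\sharp$. Thus~\eqref{eq:dual}, \eqref{eq:X0}, and Lemma~\ref{lem:horizon} give
\begin{align*}
\Phi_L(X_0)^{-1}[w]&\le e^\gamma\bigl(H[w]-H[w_n]\bigr)+e^{4\gamma}H[w_n]\\
&\le e^\gamma\bigl(1+(e^{3\gamma}-1)\gamma\bigr)H[w]\le e^{2\gamma}H[w].
\end{align*}
By~\eqref{eq:X0}, it follows that $X_0\preceq\Phi_L(X_0)$.

The upper bound in~\eqref{eq:ladder} gives $\Phi_{a+1}(X)\preceq\Phi_a(\Phi_a(X))$. Applying this repeatedly to the outermost map gives
\begin{equation}\label{eq:split}
\Phi_j(X)\preceq\Phi_0\bigl(\Phi_0\circ\Phi_1\circ\cdots\circ\Phi_{j-1}(X)\bigr),
\end{equation}
where the inner composition is the identity if $j=0$.

Let $j\le L$ be the position of the lowest zero binary digit of $i$, and put $X=X_{i+1-2^j}$. Then $X_i=\Phi_0\circ\cdots\circ\Phi_{j-1}(X)$, so~\eqref{eq:split} reads $\Phi_j(X)\preceq\Phi_0(X_i)$. If $j<L$, the left side is $X_{i+1}$. If $j=L$, then $i=n-1$, and the left side is $\Phi_L(X_0)\succeq X_0$.
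\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
We use~\cite[Algorithm~1 and Theorem~3.2]{KOSZ}. Given a connected network with $\nu_0$ resistors, balanced injections, and $0<\sigma'<1$, that algorithm returns a flow with exactly these injections. Its expected energy is at most $1+\sigma'$ times the minimum, and the running time is $\nu_0\log^{O(1)}(\nu_0/\sigma')$. The algorithm starts from a flow on a spanning tree and performs linear updates along randomly chosen cycles. Neither the tree nor the choice of cycles depends on the injections. For fixed random numbers, the output is therefore linear in the injections.

Apply the algorithm to $Y_i$, with ground as an extra vertex and injection $w$ in the first layer. Parallel resistors are merged, and their current is divided in proportion to conductance. Use the same random numbers for all $i$, and take $\sigma'=\sigma/(4N^2n)$. Let $\widetilde F_iw$ be the first-step currents of the output. Then $\bar S\widetilde F_i=I$.

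The output differs from the electrical flow by a circulation, whose energy is a quadratic form $A_i[w]$. The electrical flow is orthogonal to circulations in the energy inner product, so $A_i[w]$ is the excess energy. By~\eqref{eq:counter},
\[
\mathbb E\,A_i\preceq\sigma'\Phi_0(X_i)^{-1}\preceq2\sigma'H .
\]
Hence $\mathbb E\sum_i\tr(H^{-1}A_i)\le\sigma/(2N)$. By Markov's inequality, with probability at least $1-1/(2N)$ we have $A_i\preceq\sigma H$ for all $i$.

The first-step part of the circulation is $h$. Its remaining part carries $\bar Rh$ from the second layer to ground, and so has energy at least $\beta X_i^{-1}[\bar Rh]$. The left side of~\eqref{eq:accurate} is thus at most $A_i[w]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Let $i_k$ be the counter at time $k$. At $\widetilde F_iw$, the objective in~\eqref{eq:greedy} exceeds its minimum by the left side of~\eqref{eq:accurate}. With~\eqref{eq:counter} this gives
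\[
\Omega[f_k]+X_{i_k}^{-1}[w_{k+1}]\le X_{i_k+1}^{-1}[w_k]+\sigma H[w_k].
\]
These inequalities telescope, because $i_{k+1}+1=i_k$ modulo $n$.

Run the controller for $T$ steps and use the optimal feedback afterwards. The cost $J_T$ of this trajectory is finite. Summing over $k<T$ and using $H\preceq X_i^{-1}\preceq e^{4\gamma}H$ and~\eqref{eq:sumH} gives
\[
J_T\le e^{4\gamma}H[w_0]+\sigma\tau J_T .
\]
Therefore
\[
J_T\le\frac{e^{\eps/5}}{1-\eps/20}\,H[w_0]\le(1+\eps)H[w_0].
\]
This bounds the first $T$ stage costs of the controller for every $T$ and every initial counter value. Hence the controller is $\eps$-optimal.

The least admissible $L$ is $O(\lambda)$. The ladder of Lemma~\ref{lem:ladder} then has $\nu=O(m+N\lambda^4/\eps^2)$ resistors, and each $Y_i$ has $O(\nu)$ nonzero entries. Lemmas~\ref{lem:ladder} and~\ref{lem:solver} give the remaining bounds and the success probability.
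\end{proof}

The next two proofs use the following standard facts. Give sequences $f$ the norm $\|f\|^2=J(f)$, and give sequences $g$ in $\ker\bar S$ the norm $\|g\|^2=\sum|g_k|^2$. Every trajectory has the form $f_k=F_\star w_k+g_k$ with $g_k\in\ker\bar S$. Completing the square in Bellman's equation gives
\begin{equation}\label{eq:square}
\sum_{k<T}\Omega[f_k]+H[w_T]=H[w_0]+\sum_{k<T}|g_k|^2 .
\end{equation}
Let $f^\star(w)$ be the optimal trajectory from $w$, and let $\Theta g$ be the trajectory from $0$ with deviations $g$. The finite-cost trajectories from $w$ are exactly the sequences $f^\star(w)+\Theta g$ with $\|g\|<\infty$. The operator $\Theta$ is causal and commutes with time shifts. Letting $T\to\infty$ in~\eqref{eq:square} shows that
\begin{equation}\label{eq:isometry}
\Theta^*\Theta=I,\qquad\Theta^*f^\star(w)=0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
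Along an impulse response, $H[w_k]$ is the cost paid from time $k\ge1$ onward. Hence
\begin{equation}\label{eq:Gamma}
\Gamma[g]=\sum_{k\ge1}H[w_k].
\end{equation}
By~\eqref{eq:square}, the map $(g_0,\ldots,g_{T-1})\mapsto w_T$ with $w_0=0$ is a contraction into $\R^N$ with the norm defined by $H$. Its squared Frobenius norm is therefore at most $N$. By time invariance, this squared norm is the trace of the sum of the first $T$ terms in~\eqref{eq:Gamma}. Letting $T\to\infty$ gives $\tr\Gamma\le N$.

Now let $|g|=1$, and let $f$ be its impulse response. For $|\zeta|=1$ put $\hat f=\sum\zeta^kf_k=(\hat s,\hat u)$ and $\hat w=\sum\zeta^kw_k$. These series converge absolutely. By~\eqref{eq:isometry} the time shifts of $f$ are orthonormal, so $Q[\hat s]+W[\hat u]=1$ for every $\zeta$.

The Cauchy--Schwarz inequality at each vertex gives $Q[Sy]\le\kappa W[y]$ for all $y$. Since $\hat w=\hat s+S\hat u$, it follows that $Q[\hat w]\le1+\kappa$. Equation~\eqref{eq:flow} also gives $\hat w=r\zeta(\hat w+C\hat u)$. With $b=|1-r\zeta|$, we thus have $\hat w=Cy$ for a vector $y$ with $W[y]\le b^{-2}$.

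Put $\alpha=b/2\in(0,1)$. From the state $\hat w$, the inputs $-\alpha r^k(1-\alpha)^ky$ produce the states $r^k(1-\alpha)^k\hat w$. Here real and imaginary parts are treated separately. Since $\sum_k(1-\alpha)^{2k}\le1/\alpha$, the cost of this trajectory gives
\begin{align*}
H[\hat w]&\le\alpha^{-1}\bigl(Q[\hat w+\alpha Sy]+\alpha^2W[y]\bigr)\\
&\le\frac2b\Bigl(2(1+\kappa)+\frac{2\kappa+1}4\Bigr)\le\frac{5(1+\kappa)}b .
\end{align*}
By~\eqref{eq:Gamma} and Parseval's identity, $\Gamma[g]$ is the mean of $H[\hat w]$ over the unit circle. For $\zeta=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, we have $b\ge\max\{1-r,|\theta|/\pi\}$. The mean of $1/b$ is therefore at most $1+\log(1/(1-r))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
We write $F_{n-1}$ as the solution of a perturbed problem and remove the part of the perturbation that meets long delays. We then bound the error in one step, and finally sum the errors along the closed loop.

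\emph{Step 1: a block-diagonal perturbation.}
Let $I_j=[2^j,2^{j+1})$ for $0\le j<L$, and let $I_L=[n,\infty)$. These intervals partition the times $k\ge1$. On pieces of trajectories over $I_j$, consider the quadratic forms
\begin{align*}
&(\cM_j^\sharp-\cL_j^\sharp)[w_{2^j},w_{2^{j+1}}]&&\text{if }j<L,\\
&(X_0^{-1}-H)[w_n]&&\text{if }j=L .
\end{align*}
By~\eqref{eq:flow}, the states shown are linear functions of the piece. The subtracted term in each form is at most the cost of the piece. By~\eqref{eq:sandwich} and~\eqref{eq:X0}, each form therefore lies between $0$ and $e^{4\gamma}-1\le5\gamma$ times that cost.

Extend each form by zero on the orthogonal complement of the trajectory pieces. This gives operators $B_j$ on sequences over $I_j$ with $0\preceq B_j\preceq5\gamma I$. Let $B$ be their direct sum, with a zero block at time $0$.

Minimize $\|f\|^2+\langle f,Bf\rangle$ over the trajectories from $w$. For fixed $f_0$ and $w_2,w_4,\ldots,w_n$, the minimum is
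\[
\Omega[f_0]+\sum_{j<L}\cM_j^\sharp[w_{2^j},w_{2^{j+1}}]+X_0^{-1}[w_n].
\]
By~\eqref{eq:dual}, minimizing over these states leaves $\Omega[f_0]+X_{n-1}^{-1}[r\bar Rf_0]$. By~\eqref{eq:greedy}, the minimizer has $f_0=F_{n-1}w$.

\emph{Step 2: the low-rank correction.}
For $0\le a\le L$, let $P_a$ restrict a sequence to the times $k<2^a$, and let $P_{L+1}=I$. For $a<j\le L$, let $K_{aj}$ be the restriction of $P_a\Theta^*$ to sequences supported on $I_j$.

The terms in~\eqref{eq:Gamma} are nonincreasing, so an impulse response pays at most $\Gamma[g]/t$ from time $t$ onward. An impulse at a time before $2^a$ precedes $I_j$ by at least $2^{j-1}$ steps. Its response therefore has squared norm at most $2^{1-j}\Gamma[g]$ on $I_j$. The adjoint $K_{aj}^*$ collects the responses of $2^a$ impulse times. With Lemma~\ref{lem:delay}, this gives
\[
\|K_{aj}\|^2\le2^{a-j+1}\Delta,\qquad\|K_{aj}\|_{\rm F}^2\le2^{a-j+1}N .
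\]
Thus at most $N/D$ singular values of $K_{aj}$ have square greater than $2^{a-j+1}D$, and there are none if $D\ge\Delta$.

Collect the corresponding right singular vectors for all $a<j$, and let $\Pi_j$ be the orthogonal projection onto their orthogonal complement. Then $\rank(I-\Pi_j)\le LN/D$, $\Pi_0=I$, and
\begin{equation}\label{eq:Kbound}
\|K_{aj}\Pi_j\|^2\le2^{a-j+1}D .
\end{equation}
Let $B'$ have the blocks $\Pi_jB_j\Pi_j$. Then $0\preceq B'\preceq5\gamma I$ and $\rank(B-B')\le2L^2N/D$. If $D\ge\Delta$, then $B'=B$.

Let $f=f^\star(w)+\Theta g$ and $f'=f^\star(w)+\Theta g'$ be the minimizers for $B$ and $B'$. By~\eqref{eq:isometry}, their optimality conditions are
\begin{equation}\label{eq:opt}
g=-\Theta^*Bf,\qquad g'=-\Theta^*B'f' .
\end{equation}
Subtracting gives $(I+\Theta^*B'\Theta)(g'-g)=\Theta^*(B-B')f$. Hence the map $w\mapsto f_0'-f_0$ has rank at most $\rank(B-B')$.

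Neither perturbation acts at time $0$. Varying $f_0$ or $f_0'$ within $\ker\bar S\cap\ker\bar R$ therefore shows that both lie in the range of $U$. Thus $f_0'=(F_{n-1}+UZ)w$ for some $Z$ with $\rank Z\le\rank(B-B')$. Since $\bar Sf_0'=\bar Sf_0=w$, we have $\bar SUZ=0$.

\emph{Step 3: the error in one step.}
For sequences of either kind, define the norm
\[
\mu(f)=\max_{0\le a\le L+1}2^{-a/2}\|P_af\| .
\]
Apply $P_a$ to the second equation in~\eqref{eq:opt}, and split $B'f'$ into blocks. The blocks $j\le a$ together contribute at most $5\gamma\,2^{(a+1)/2}\mu(f')$ in norm. By~\eqref{eq:Kbound}, each block $j>a$ contributes at most
\[
(2^{a-j+1}D)^{1/2}\cdot5\gamma\cdot2^{(j+1)/2}\mu(f')=10\gamma\sqrt D\,2^{a/2}\mu(f').
\]
There are at most $L$ such blocks. Consequently
\[
\mu(g')\le\chi\,\mu(f'),\qquad\chi:=20\gamma L\sqrt D=\frac1{20}\sqrt{\frac\eps L}.
\]
Causality and~\eqref{eq:isometry} give $\|P_a\Theta g'\|\le\|P_ag'\|$. Hence $\mu(f')\le\mu(f^\star(w))+\chi\mu(f')$. Since $\chi\le1/2$, we obtain
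\begin{equation}\label{eq:onestep}
|(F_{n-1}+UZ-F_\star)w|=|g_0'|\le2\chi\,\mu(f^\star(w)).
\end{equation}

\emph{Step 4: the closed loop.}
Run the feedback $\widetilde F_{n-1}+UZ$ for $T$ steps and use the optimal feedback afterwards. From now on $f$, $w_k$, and $g$ denote this trajectory, its states, and its deviations. Its cost is finite and equals $J_T=H[w_0]+\|g\|^2$.

Since $H\preceq X_{n-1}^{-1}$, the error $h$ in~\eqref{eq:accurate} satisfies $|h|^2\le\sigma H[w]$. With~\eqref{eq:onestep}, this gives for every $k$
\begin{equation}\label{eq:gk}
|g_k|^2\le8\chi^2\mu(f^\star(w_k))^2+2\sigma H[w_k].
\end{equation}

Let $f^{(k)}$ and $g^{(k)}$ be the sequences $f$ and $g$ read from time $k$ onward. Then $f^\star(w_k)=f^{(k)}-\Theta g^{(k)}$, so
\[
\|P_af^\star(w_k)\|^2\le2\|P_af^{(k)}\|^2+2\|P_ag^{(k)}\|^2 .
\]
For $a\le L$, each time belongs to at most $2^a$ of the windows on the right. Therefore
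\[
\sum_k2^{-a}\|P_af^\star(w_k)\|^2\le2J_T+2\|g\|^2\le4J_T .
\]
For $a=L+1$, the same sum equals $2^{-L-1}\sum_kH[w_k]$, which is at most $J_T$ by~\eqref{eq:sumH}. Bounding the maximum in $\mu^2$ by the sum over $a$ gives
\[
\sum_k\mu(f^\star(w_k))^2\le(4L+5)J_T\le9LJ_T .
\]
Summing~\eqref{eq:gk} and using~\eqref{eq:sumH} again gives
\[
\|g\|^2\le(72\chi^2L+2\sigma\tau)J_T=0.28\,\eps J_T .
\]
Thus $J_T\le H[w_0]/(1-\eps/2)\le(1+\eps)H[w_0]$. As $T$ is arbitrary, the feedback is $\eps$-optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
For $1\le D\le N$, the least $L$ allowed in Proposition~\ref{prop:static} is $O(\lambda)$. The ladder of Lemma~\ref{lem:ladder} then has $O(m+ND\lambda^7/\eps)$ resistors. By Lemmas~\ref{lem:ladder} and~\ref{lem:solver}, with probability at least $1-1/N$, an accurate version of $F_{n-1}$ is constructed, stored, and evaluated at cost $\Ot(m+ND/\eps)$.

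For~(a), let $D$ be the smaller of $N$ and the second bound in Lemma~\ref{lem:delay}. Since also $\Delta\le\tr\Gamma\le N$, we have $D\ge\Delta$. Hence $Z=0$, and the claim follows.

For~(b), suppose first that $N\eps\ge1$, and take $D=\sqrt{N\eps}$. Store $Z$ as a product of two matrices with inner dimension $\rank Z$. The correction then costs $O(N+m+L^2N^2/D)$, and the total is $\Ot(m+N^{3/2}/\sqrt\eps)$.

If $N\eps<1$, use the optimal gain. As in Step~2 above, $F_\star w$ lies in the range of $U$, so $F_\star=UZ$ for some $Z\in\R^{2N\times N}$. This costs $O(m+N^2)$, and $N^2<N^{3/2}/\sqrt\eps$.
\end{proof}

\end{document}
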